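# ON THE STORAGE REQUIRED BY CONSTRAINT DROPPING SCHEMES WHOSE ACCUMULATION POINTS ARE ALL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constraint dropping schemes of Gonzaga and Polak make every accumulation point stationary, but do not bound the number of stored constraints. We show that no such bound is possible for algorithms which start with an empty store, acquire only a most violated constraint at each iterate, and do not modify the constraints or the cost. For each $n\ge3$ we construct a linear semi-infinite program in $n$ variables with the following property. Any run which has an optimal accumulation point, and whose violations stay below $\varepsilon<1/128$ from iteration $i$ on, stores at least $(3200\varepsilon)^{-(n-2)/2}$ constraints at iteration $i$. Under Slater's condition, this exponent is optimal for the lower limit of the storage. Unbounded storage can also be necessary when the solution is unique with quadratic growth and, if constraints cannot be held in reserve, when the data are polynomial.

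## 1. Introduction

The methods of Cheney and Goldstein [1] and Kelley [2] solve a problem

$$P_\Omega:\ \min\{f(x)\mid x\in X_0,\ \phi(x,\omega)\le0,\ \omega\in\Omega\}\tag{1}$$

through problems $P_{\Omega_i}$ with finite sets $\Omega_i\subset\Omega$. Each iteration supplies one more constraint, and Topkis [3] and Eaves and Zangwill [4] gave rules for discarding old ones. For the general schemes of [4] and of Mayne, Polak and Trahan [5], convergence is proved only along the iterations at which constraints are dropped. Gonzaga and Polak [6] obtained it for every accumulation point. Their schemes keep a constraint forever if it was violated by more than a threshold, and the thresholds tend to zero. This raises the question whether a better rule could give the same conclusion with boundedly many constraints.

With a strongly convex cost or a proximal term, inactive constraints can be discarded; see [7,8,9] for recent results. For a linear cost, convergence of the entire sequence with bounded storage is asserted in [10]. The assertion is plausible, because the unique solution of a linear subproblem is always determined by $n$ of its constraints.

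We show that the answer is nevertheless negative. The following results concern linear problems satisfying Slater's condition, and runs of the Algorithm Model of Section 2 which start with an empty store.

(i) For $n\ge3$, a run with an optimal accumulation point may need order $\varepsilon^{-(n-2)/2}$ stored constraints to keep all later violations below $\varepsilon$ (Theorem 1). This holds for every dropping rule and every way of breaking ties. A threshold scheme of the type in [6] attains the exponent, as measured by the lower limit of the storage (Theorem 2).

(ii) Linear growth of the cost at a unique solution permits convergence with bounded storage. Quadratic growth does not, nor does any smooth convex growth function with zero slope at the origin (Theorems 3 and 4).

(iii) If all stored constraints are imposed in each subproblem, unbounded storage is already needed for a problem in three variables with polynomial data (Theorem 5).

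The closest earlier lower bound known to us is the example of Nemirovski and Nesterov for Kelley's method [11, §3.3.2]. It counts the iterations caused by unfavorable choices among tied minimizers on a sphere. We borrow its spherical geometry, but we bound storage, and must do so for the most favorable choices. Our exponent is the one familiar from approximation by polytopes [12]. The memory lower bounds of [13,14] concern a different question: the number of bits needed to find one good point with few, freely placed queries.

## 2. Storage Requirements of Outer Approximations Algorithms

In (1), let $f$ be linear and nonzero, let $X_0\subset\mathbb R^n$ be a polytope, and let $\Omega$ be a compact set of affine functions, with $\phi(x,\omega)=\omega(x)$. When $\omega$ is identified with its coefficient vector, $\phi$ is smooth, as required in [6]. Let $f^*$ be the optimal value, and let

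$$\psi(x)\triangleq\max\{0;\ \omega(x),\ \omega\in\Omega\}.$$

**Assumption 1:** There exist $\bar x\in X_0$ and $\sigma>0$ such that $\omega(\bar x)\le-\sigma$ for all $\omega\in\Omega$. □

**Algorithm Model**

*Data:* A finite set $S_0\subset\Omega$.

*Step 0:* Set $i=0$.

*Step 1:* Choose $\Omega_i\subset S_i$ and a solution $x_i$ of $P_{\Omega_i}$.

*Step 2:* Generate a constraint $\omega_i$ maximizing $\omega(x_i)$ over $\Omega$.

*Step 3:* Choose $S_{i+1}\subset S_i\cup\{\omega_i\}$, increase $i$ by one and return to Step 1. □

We call $S_i$ the *store*, and any infinite sequence of such choices a *run*. The choices may use complete knowledge of the problem. The model contains the schemes of [6] when their subproblems are solved exactly and no optional extra points of $\Omega$ are inserted.

**Definition:** A run is *partially convergent* if $\liminf\psi(x_i)=0$, and *fully convergent* if $\psi(x_i)\to0$. □

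Since $f(x_i)\le f^*$, these properties mean, respectively, that some accumulation point and that every accumulation point solves $P_\Omega$.

We first construct constraints which force a run to work through a prescribed list of secondary objectives. Let $x=(y,t)$, $f(x)=t$ and $X_0=Y\times[-1,1]$, where $Y$ is a full-dimensional box containing $0$. Let $q_1,q_2,\ldots$ be linear functions with $|q_j|\le1/2$ on $Y$, and let $\eta_j=32^{-j^2}$ for $j\ge0$. For $j\ge1$ put $L_j(y)=-\eta_j(1+q_j(y))$, and define the *floors*

$$\varphi_j(y,t)\triangleq(1+2^{-j})(L_j(y)-t),\qquad \varphi_\infty(y,t)\triangleq-t.\tag{2}$$

They form a compact set. Suppose that $\Omega$ consists of the floors and of *side constraints*, which depend only on $y$ and hold at $y=0$. The *level* of a finite set of constraints is the largest index of a floor in it, or $0$ if there is none. The level of iteration $i$ is that of $\Omega_i$.

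**Lemma 1:** Let $\Omega'\subset\Omega$ be finite and of level $j<\infty$, and let $x=(y,t)$ solve $P_{\Omega'}$.

a) If $j=0$, then $t=-1$. Otherwise $y$ maximizes $q_j$ over the points of $Y$ which satisfy the side constraints in $\Omega'$.

b) The only most violated floor at $x$ is $\varphi_{j+1}$, and $\varphi_{j+1}(x)>-t\ge\eta_j/2$.

c) A run with $\varphi_\infty\notin S_0$ never generates $\varphi_\infty$. If it is partially convergent, then for each $i$ every sufficiently large integer is the level of some iteration $l\ge i$.

**Proof:** On $Y$ we have $-\frac32\eta_j\le L_j\le-\frac12\eta_j$ for $j\ge1$. Also $\eta_{j+1}\le2^{-j-5}\eta_j$ for $j\ge0$. Hence $-1<L_1<L_2<\cdots<0$ on $Y$. This gives a), with $t=L_j(y)$ when $j\ge1$.

Put $r=-t$, so that $r\ge\eta_j/2$. The floors of index at most $j$ hold at $x$. For $j+2\le m\le\infty$,

$$\varphi_{j+1}(x)\ge(1+2^{-j-1})r-\tfrac94\eta_{j+1}>(1+2^{-j-2})r\ge\varphi_m(x).$$

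This proves b) and, by induction, the first part of c).

By b), the levels of a partially convergent run are unbounded. Let $J$ be the level of $S_i$. If an iteration $l\ge i$ has level $j>J$, then $\varphi_j$ was generated at an iteration in $[i,l)$, which had level $j-1$. Descending induction completes the proof. □

Next we choose the objectives. They will correspond to points on a sphere, ordered so that, at every scale, each cell of a partition is entered only through its center. The cells come from nested nets, as in [15].

**Lemma 2:** Let $\Sigma$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$. There exist a sequence $p_1,p_2,\ldots$ in $\Sigma$, finite sets $N_k\subset\Sigma$, and maps $A_k:\{p_1,p_2,\ldots\}\to N_k$, $k\ge0$, with the following properties.

a) $|N_k|\ge5^{kd}$. The points of $N_k$ are at least $5^{-k}$ apart, and each occurs infinitely often in the sequence.

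b) If $z\in N_k$ and $\|p_j-z\|<5^{-k}/4$, then $A_k(p_j)=z$.

c) If $A_k(p_j)=z\ne p_j$, then $j>1$ and $A_k(p_{j-1})=z$.

**Proof:** Choose $N_0\subset N_1\subset\cdots$ so that $N_k$ is maximal among the subsets of $\Sigma$ with mutual distances at least $5^{-k}$. The open balls of radius $5^{-k}$ about its points cover $\Sigma$. A cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^d\vartheta$, and $\sin\vartheta$ does not exceed its Euclidean radius. Hence $|N_k|\ge5^{kd}$.

Let $\pi_k:N_{k+1}\to N_k$ select a nearest point. For $p\in N_m$, $m>k$, set $A_k(p)=\pi_k\circ\cdots\circ\pi_{m-1}(p)$. This is independent of $m$, because $\pi_l$ fixes $N_l$. We have

$$\|p-A_{k+1}(p)\|\le\sum_{l>k}5^{-l}=5^{-k}/4.$$

Under the hypothesis of b), therefore, $\|A_{k+1}(p_j)-z\|<5^{-k}/2$. So $z$ is the unique point of $N_k$ nearest to $A_{k+1}(p_j)$, which proves b).

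List $N_0$ in any order. Obtain the list of $N_{m+1}$ from that of $N_m$ by replacing each $z$ with the points of $\pi_m^{-1}(z)$, placing $z$ first. Let $\{p_j\}$ be the concatenation of all the lists. For $m\ge k$, the points of the $m$-th list with $A_k(p)=z$ form a consecutive block which starts with $z$. For $m<k$, $A_k$ fixes every point of the list. This gives c) and the rest of a). □

**Example 1:** Let $n\ge3$, $d=n-2$, $Y=[-2,2]^{n-1}$ and $q_j(y)=\langle p_j,y\rangle/(4n)$. Let $\Omega$ consist of the floors (2) and the *walls*

$$\langle u,y\rangle-1,\qquad u\in\Sigma.\tag{3}$$

The feasible set is the cylinder $\|y\|\le1$, $0\le t\le1$. All constraint gradients have norm between $1$ and $2$, and Assumption 1 holds with $\bar x=(0,1)$ and $\sigma=1$. □

**Theorem 1:** Consider a partially convergent run on Example 1 with $\varphi_\infty\notin S_0$. If $0<\varepsilon<1/128$ and $\psi(x_l)\le\varepsilon$ for all $l\ge i$, then

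$$|S_i|\ge(3200\,\varepsilon)^{-(n-2)/2}.\tag{4}$$

**Proof:** By Lemma 1, an iteration of level $0$ has $\psi>1$. Thus each iteration $l\ge i$ has a level $j\ge1$, and we call $p(l)\triangleq p_j$ its *target*. The point $p(l)$ satisfies all the walls, so Lemma 1a) gives

$$1\le\langle p(l),y_l\rangle\le\|y_l\|\le1+\varepsilon.\tag{5}$$

Put $\rho=\sqrt{2\varepsilon}$. For unit vectors, $\|u-p\|\le\rho$ is equivalent to $\langle u,p\rangle\ge1-\varepsilon$. We need two facts.

(i) *A wall generated at an iteration $l\ge i$ has its normal within $\rho$ of $p(l)$.* Indeed, its normal is $y_l/\|y_l\|$, and (5) applies.

(ii) *For $l\ge i$, the set $\Omega_l$ contains a wall with normal within $\rho$ of $p(l)$.* Otherwise the point $p(l)/(1-\varepsilon)\in Y$ satisfies all walls in $\Omega_l$. Then $\langle p(l),y_l\rangle\ge1/(1-\varepsilon)$, contrary to (5).

Let $k\ge0$ be the largest integer with $5^k<1/(8\rho)$. Then

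$$2\rho<5^{-k}/4,\qquad 5^k\ge1/(40\rho)=(3200\varepsilon)^{-1/2}.\tag{6}$$

Say that a wall *marks* $z\in N_k$ if its normal is within $\rho$ of $z$, and that the floor $\varphi_j$ marks $A_k(p_j)$. No constraint marks two points. By (6) and Lemma 2a), it suffices to show that every point of $N_k$ is marked by a member of $S_i$.

Suppose that $z\in N_k$ is not. By Lemmas 1c) and 2a), there is a first $l\ge i$ with $A_k(p(l))=z$. Let $j$ be its level. Since $\varphi_j$ marks $z$, it is not in $S_i$. It was therefore generated at an iteration in $[i,l)$, whose level was $j-1\ge1$. The choice of $l$ gives $A_k(p_{j-1})\ne z$. Hence $p(l)=z$, by Lemma 2c).

By (ii), $\Omega_l$ contains a wall which marks $z$. This wall is not in $S_i$, so it was generated at some $l'\in[i,l)$. By (i), $\|p(l')-z\|\le2\rho$. Now (6) and Lemma 2b) give $A_k(p(l'))=z$, which contradicts the choice of $l$. □

In particular, $2^{n-2}$ constraints are needed for the fixed tolerance $\varepsilon=1/12800$. Applying (4) for all large $i$ gives the following result.

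**Corollary 1:** Consider runs on Example 1 with $\varphi_\infty\notin S_0$. Every fully convergent run has $|S_i|\to\infty$. A partially convergent run with $|S_i|\le M$ infinitely often, where $M\ge1$, has an accumulation point $\hat x$ with

$$\psi(\hat x)\ge M^{-2/(n-2)}/3200.\qquad\square$$

Thus, for schemes which repeatedly cut the store back to a fixed size, the restriction to a subsequence criticized in [6] cannot be removed by a better proof.

Example 1 also contradicts Theorem 4.3 in the arXiv version of [10], already for one processor. That algorithm keeps a bounded store and uses a droppable box in place of $X_0$. Its iterates have $t<0$ as long as $\varphi_\infty$ is absent. It never generates $\varphi_\infty$, since at any point with $t<0$ we have $\varphi_j>\varphi_\infty$ for large $j$. If its iterates converged to the minimum norm solution $0$, which is interior to both boxes, a tail of them would be a fully convergent run with bounded store.

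The bound carries over to Kelley's method for minimizing a convex function. In Example 1, let $F=t+3\psi$. This function is $7$-Lipschitz, has minimum $0$ on $X_0$, and is the maximum of the affine *pieces* $t$ and $t+3\omega$, $\omega\in\Omega$.

**Corollary 2:** Start with the piece $t$. At iteration $l$, let $x_l$ minimize over $X_0$ the maximum of any nonempty set of stored pieces, add a piece active at $x_l$, and delete any pieces. If $\liminf F(x_l)=0$ and $F(x_l)\le\varepsilon$ for all $l\ge i$, where $0<\varepsilon<1/64$, then at least $(1600\varepsilon)^{-(n-2)/2}$ pieces are stored at iteration $i$.

**Proof:** Let $\Omega_l$ consist of those $\omega$ whose pieces are used. Assume inductively that the piece of $\varphi_\infty$ has not been generated. There are three cases.

(i) The piece $t$ is used. If $x\in X_0$ has maximal violation $e>0$ over $\Omega_l$, then $(x+e\bar x)/(1+e)$ is feasible for $P_{\Omega_l}$ and has cost at most $t+2e<t+3e$. So $x_l$ solves $P_{\Omega_l}$. By Lemma 1b), $F(x_l)\ge2\psi(x_l)>0$, and the new piece comes from a most violated constraint other than $\varphi_\infty$.

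(ii) Only walls are used. Then $t_l=-1$, $\varphi_1(x_l)>\varphi_\infty(x_l)$, and $F(x_l)\ge2$.

(iii) Some floor $\varphi_j$ is used, but the piece $t$ is not. Comparison with $\bar x$ gives $t_l+3\varphi_j(x_l)\le-2$. Since $L_j\ge-3/64$, we get $t_l\ge(2-\frac{27}{128})/\frac72>\frac12$. Hence $F(x_l)>\frac12$, and the piece of $\varphi_\infty$ is inactive.

This completes the induction. From iteration $i$ on only case (i) occurs, and Theorem 1 applies with $\varepsilon/2$. □

We now show that no problem satisfying Assumption 1 admits a larger exponent in (4). Let $D=\operatorname{diam}X_0$ and $K=D/\sigma$. For $x\in X_0$, the point $z=(\sigma x+\psi(x)\bar x)/(\sigma+\psi(x))$ is feasible, and

$$\|z-x\|\le K\psi(x).\tag{7}$$

The next proof packs caps on a parallel body, in the spirit of [12].

**Proposition 1:** Suppose that $n\ge3$ and that Assumption 1 holds. There is a constant $C$, depending on the problem, with the following property. If $\varepsilon>0$, and $x_k\in X_0$, $\omega_k\in\Omega$, $k=1,\ldots,N$, satisfy

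$$f(x_k)\le f^*,\qquad\omega_k(x_k)=\psi(x_k)>\varepsilon,\qquad\omega_k(x_l)\le0\ \text{ for }l>k,$$

then $N\le C\varepsilon^{-(n-2)/2}$.

**Proof:** After rotating coordinates and scaling $f$, we may write $x=(y,t)$ and $f=t$. Let $\Lambda>0$ bound the constraint gradients. Consider the indices with $e<\psi(x_k)\le2e$. By (7), they have $f^*-2Ke\le t_k\le f^*$. Divide them into at most $4K\Lambda+1$ classes, in each of which $t_k$ varies by at most $e/(2\Lambda)$.

Fix a nonempty class, and let $a_k=\nabla_y\omega_k$. Within the class,

$$\langle a_k,y_l-y_k\rangle\le-e/2\ \text{ for }l>k,\qquad\langle a_k,y_l-y_k\rangle\le3e/2\ \text{ for all }l.\tag{8}$$

For each index $k$ except the last, it follows that $a_k\ne0$ and that $\theta_k\triangleq e/(2\|a_k\|)$ lies in $[e/(2\Lambda),D]$. Let $B$ be the unit ball of $\mathbb R^{n-1}$, let $R=8D$, and let $V$ be the convex hull of the $y_l$ in the class. Define

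$$C_k\triangleq\{z\in y_k+RB\mid\langle a_k,z-y_k\rangle>(R-\theta_k)\|a_k\|\}.$$

By the first part of (8), $C_k$ misses $y_l+RB$ for $l>k$, so these caps are disjoint. By the second part, every point of $C_k$ is at distance greater than $R-4\theta_k$ from $V$.

Consequently, the caps with $\theta\le\theta_k<2\theta$ lie in $(V+RB)\setminus(V+(R-8\theta)B)$. By Steiner's formula this set has volume $O(\theta)$, with a constant depending only on $n$ and $D$. Each such cap contains a cone of height $\theta$ over an $(n-2)$-dimensional ball of radius $\sqrt{R\theta}$. There are therefore $O(\theta^{-(n-2)/2})$ of them.

Summing over $\theta=2^me/(2\Lambda)$, $m\ge0$, we find that the class has $O(e^{-(n-2)/2})$ members. The omitted last index is absorbed in this bound because $e\le\max_{X_0}\psi$. Summing over the classes and over $e=2^m\varepsilon$, $m\ge0$, finishes the proof. □

In particular, a run which keeps and imposes every generated constraint is fully convergent. The scheme below combines the threshold test of [6] with periodic dropping as in [4,5].

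**Constraint Construction Scheme 1:** Fix $\varepsilon>0$. Start with $S_0=\emptyset$ and $m=1$, and always take $\Omega_i=S_i$.

(i) If $\psi(x_i)>\varepsilon$, store $\omega_i$ permanently.

(ii) If $2^{-m}\varepsilon<\psi(x_i)\le\varepsilon$, store $\omega_i$ temporarily.

(iii) Otherwise, drop all temporary constraints and increase $m$ by one. □

**Theorem 2:** Suppose that $n\ge3$ and that Assumption 1 holds. Every run of Scheme 1 is partially convergent and satisfies

$$\psi(x_i)\le\varepsilon\ \text{ for all large }i,\qquad\liminf|S_i|\le C\varepsilon^{-(n-2)/2}.$$

**Proof:** By Proposition 1, case (i) occurs at most $C\varepsilon^{-(n-2)/2}$ times. The same proposition, with $2^{-m}\varepsilon$ in place of $\varepsilon$, shows that $m$ cannot remain constant forever. Thus case (iii) occurs infinitely often. Along these iterations $\psi(x_i)\to0$, and after each of them only the permanent constraints remain. □

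## 3. Problems with a Unique Solution or with Polynomial Data

Example 1 has a ball of solutions, and its floors encode an infinite list of directions. We show that either feature can be removed.

We begin with uniqueness. Let $h$ be convex and continuously differentiable on $[0,1]$, with $h(0)=0$ and $0<h'\le1/4$ on $(0,1]$. We shall arrange that

$$f(x)-f^*\ge h(\|x-x^*\|/2)\quad\text{for all feasible }x,\tag{9}$$

where $x^*$ is the solution. The choice $h(r)=r^2/8$ gives quadratic growth.

**Example 2:** Let $n=4$, $f=t$ and $y=(\xi,\tau)\in Y=[-2,2]^2\times[0,1]$. For $1\le k\le\infty$ put

$$u_k=(\cos\tfrac1k,\ \sin\tfrac1k),\qquad\delta_k=\frac1{200k^4},\qquad g_k(y)=\tfrac12\big(\langle u_k,\xi\rangle-(1-\delta_k)\tau\big).$$

For $k<m$ we have $\|u_k-u_m\|\ge1/(\pi k^2)$. Hence

$$\|u_k-u_m\|^2>16\max\{\delta_k,\delta_m\}\quad\text{for }k\ne m.\tag{10}$$

For $r\in[0,1]$ let $\ell_r(\tau)=h(r)+h'(r)(\tau-r)$, so that $\max_r\ell_r(\tau)=h(\tau)$. The set $\Omega$ consists of four families, in which $r$ ranges over $[0,1]$:

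- the *walls* $\langle u,\xi\rangle-\tau+\ell_r(\tau)$, $\|u\|=1$;
- the *$k$-gates* $g_k(y)+\ell_r(\tau)$, $1\le k\le\infty$;
- the floors (2), with $q_j=Q_{k_j}/8$;
- the *hidden constraints* $\frac12(\ell_r(\tau)-t)$.

Here $Q_k(y)=\langle u_k,\xi\rangle-(1-\delta_k/2)\tau$, and $\{k_j\}$ is a sequence of positive integers which takes every value infinitely often.

Assumption 1 holds at $(\xi,\tau,t)=(0,\frac12,\frac12)$. The origin is feasible, and all feasible points satisfy $\|\xi\|\le\tau$ and $t\ge h(\tau)$. They therefore satisfy $\|x\|/2\le\max\{t,\tau\}$. Since $h(t)\le t$, (9) holds with $x^*=0$. □

**Theorem 3:** Consider a run on Example 2 with $S_0=\emptyset$ and $x_i\to x^*$. Then $\liminf|S_i|\ge M$ for every positive integer $M$ with $800M^4h'(0)<1$. In particular, $|S_i|\to\infty$ if $h'(0)=0$.

**Proof:** We say that an iteration of level $j\ge1$ has *type* $k_j$.

a) *No hidden constraint is generated.* Suppose that neither a hidden constraint nor $\varphi_\infty$ has been generated before iteration $i$. Then Lemma 1a) and b) apply to $x_i$. If the iteration has type $k$, comparison with $y=0$ gives

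$$Q_k(y_i)\ge0,\qquad g_k(y_i)=\tfrac12Q_k(y_i)+\tfrac14\delta_k\tau_i\ge0.\tag{11}$$

We have $\psi(x_i)>-t_i>0$. We also have $\psi(x_i)>h(\tau_i)$. This is immediate at level $0$ or when $\tau_i=0$, and otherwise it follows from (11). The hidden constraints and $\varphi_\infty$ have values at most $\max\{h(\tau_i),-t_i\}$, so none of them is most violated.

Thus the run is also a run for the problem without hidden constraints, with the same values $\psi(x_i)$, and all of Lemma 1 applies.

b) *An iteration of type $k$ generates no $m$-gate with $m\ne k$.* Suppose that it does, at $y=(\xi,\tau)$. Then $y\ne0$, since the gate is violated. Comparing it with the walls and the $k$-gate having the same $r$, we get

$$g_m(y)\ge\|\xi\|-\tau,\qquad g_m(y)\ge g_k(y)\ge0.$$

The first inequality implies $\|\xi\|\le(1+\delta_m)\tau$, and hence $\tau>0$. The second, with $Q_k(y)\ge0$, implies $\langle u_k+u_m,\xi\rangle\ge(2-\delta_m-\delta_k/2)\tau$. Writing $\delta=\max\{\delta_k,\delta_m\}$, we obtain $\|u_k+u_m\|\ge2-4\delta$. Then $\|u_k-u_m\|^2\le16\delta$, contrary to (10).

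c) *For each $k\le M$ there is an $\varepsilon_k\in(0,1)$ such that $\psi(x_l)\ge\varepsilon_k$ whenever iteration $l$ has type $k$ and $\Omega_l$ contains no $k$-gate.* Since $h'(0)<\delta_k/4$, we can choose $s\in(0,1]$ with $h(s)\le\delta_ks/4$. Let

$$\hat y=(s(1-\delta_k/4)u_k,\ s).$$

This point satisfies all walls. For $m\ne k$, (10) gives $0<\langle u_m,u_k\rangle\le1-8\max\{\delta_k,\delta_m\}$. Hence $g_m(\hat y)\le-3\delta_ks$, and $\hat y$ satisfies all $m$-gates. By Lemma 1a), $Q_k(y_l)\ge Q_k(\hat y)=\delta_ks/4$. By (11), we may take $\varepsilon_k=\delta_ks/8$.

d) Let $i$ be so large that $\psi(x_l)<\min_{k\le M}\varepsilon_k$ for all $l\ge i$. No such iteration has level $0$. For each $k\le M$, Lemma 1c) provides a first $l\ge i$ of type $k$. By c), $\Omega_l$ contains a $k$-gate. By b), this gate was not generated in $[i,l)$, so it belongs to $S_i$. Hence $|S_i|\ge M$. □

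If $h'(0)>0$, then (9) implies linear growth. In that case the following rule converges with bounded storage, so the condition $h'(0)=0$ in Theorem 3 is exact.

**Constraint Construction Scheme 2:** Partition the set of constraint gradients into finitely many cells of diameter at most $\kappa$. Start with $S_0=\emptyset$ and take $\Omega_i=S_i$. Whenever $\psi(x_i)>0$, store $\omega_i$ and drop the earlier constraint, if any, whose gradient is in the same cell. □

**Theorem 4:** Suppose that Assumption 1 holds and that, for some $\alpha>0$, $f(x)-f^*\ge\alpha\|x-x^*\|$ for all feasible $x$. Put $K'=K(1+\|\nabla f\|/\alpha)$. If $\kappa\le1/(2K')$, then every run of Scheme 2 has a bounded store and satisfies $\sum_i\|x_i-x^*\|<\infty$.

**Proof:** The store holds at most one constraint per cell. From (7) and $f(x_i)\le f^*$ we get $\|x_i-x^*\|\le K'\psi(x_i)$. If $\omega_i$ replaces $\omega_j$, then $\omega_j(x_i)\le0$, and so

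$$\omega_i(x^*)-\omega_j(x^*)\ge\omega_i(x_i)-\omega_j(x_i)-\kappa\|x_i-x^*\|\ge\psi(x_i)/2.$$

These differences telescope within each cell, and $\omega(x^*)$ is bounded on $\Omega$. Hence $\sum_i\psi(x_i)<\infty$. □

Theorem 3, with $h'(0)$ small and positive, shows that even under linear growth the storage cannot be bounded in terms of $n$ alone.

Finally, we turn to polynomial data. The targets will now be produced by the iteration itself, through a map of the unit circle $\Sigma$.

**Lemma 3:** There is a cubic polynomial $G$ on $\mathbb R^2$, with rational coefficients and strictly convex on the closed unit disc, such that

$$T(v)\triangleq-\nabla G(v)/\|\nabla G(v)\|,\qquad v\in\Sigma,$$

is well defined and is topologically conjugate to an irrational rotation.

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. Put $\beta=\sqrt{-1}/10$ and $\zeta=1-\beta$. For $|v|=1$ let

$$w(v)\triangleq\zeta\,(1+\beta v-\beta\bar v)(v+1+\bar v/4)=\sum_{m=-2}^2w_mv^m.\tag{12}$$

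The coefficients are

$$w_2=\beta\zeta,\quad w_1=|\zeta|^2,\quad w_0=(1-\tfrac34\beta)\zeta,\quad w_{-1}=(\tfrac14-\beta)\zeta,\quad w_{-2}=-\tfrac14\beta\zeta.$$

Define

$$G(y)=\tfrac12w_1|y|^2+\operatorname{Re}\big[w_2y^2\bar y+(w_0-2\bar w_2)\bar y+\tfrac12w_{-1}\bar y^2+\tfrac13w_{-2}\bar y^3\big].$$

Then $\nabla G=2\,\partial G/\partial\bar y$ equals $w$ on $\Sigma$. On the unit disc, the second derivative of $G$ in any unit direction is at least

$$w_1-6|w_2|-|w_{-1}|-2|w_{-2}|\ge|\zeta|(1-0.6-0.27-0.05)>0.$$

In (12), the middle factor is $1-\frac15\operatorname{Im}v>0$, and the last factor is $|1+v/2|^2(2v+1)/(v+2)$. Hence

$$T(v)=-\frac\zeta{|\zeta|}\cdot\frac{2v+1}{v+2}.$$

This is a Möbius automorphism of the disc. The squared trace of its matrix, divided by the determinant, is $\chi=\frac83(1-10/\sqrt{101})\in(0,4)$. So $T$ is elliptic, and is conjugate to a rotation through an angle $\vartheta$ with $2+2\cos\vartheta=\chi$. If $\vartheta/\pi$ were rational, $\chi$ would be an algebraic integer. But the sum of $\chi$ and its algebraic conjugate is $16/3$. □

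**Example 3:** Let $n=3$, $f=t$, $Y=[-2,2]^2$ and $X_0=Y\times[-1,1]$. Put $g(y,v)=G(v)+\langle\nabla G(v),y-v\rangle$. Choose a rational $\lambda>0$ with $|\lambda g|\le1/2$ on $Y\times\Sigma$, and let $b=1-\lambda g$. The constraints are the walls (3) and the floors

$$\varphi_{s,v}(y,t)\triangleq(1+s)\big(-t-s^2b(y,v)\big),\qquad0\le s\le\tfrac15,\quad v\in\Sigma.\tag{13}$$

They are affine in $x$ and polynomial of degree at most six in the index, with rational coefficients. Assumption 1 holds at $(0,1)$. □

**Theorem 5:** Every fully convergent run on Example 3 with $S_0=\emptyset$ and $\Omega_i=S_i$ for all $i$ satisfies $|S_i|\to\infty$.

**Proof:** a) At a point of $X_0$ with $t<0$, the derivative of (13) with respect to $s$ is $|t|-bs(2+3s)$, where $\frac12\le b\le\frac32$. Thus a most violated floor $\varphi_{s',v'}$ satisfies

$$\min\{\tfrac15,|t|/4\}\le s'\le|t|,\qquad v'\in\arg\max_{v\in\Sigma}g(y,v).\tag{14}$$

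We claim that the parameters $s$ of the floors in $S_l$ are positive and differ pairwise by factors of at least $2$. Assume this for some $l$. If $S_l$ has no floor, then $t_l=-1$, and the claim persists by (14).

Otherwise, call the floor $\varphi_{s,v}\in S_l$ with the least $s$ the *leading* floor. On $X_0$ it implies the other floors in $S_l$. Hence $t_l=-s^2b(y_l,v)$, and $y_l$ maximizes $\langle T(v),y\rangle$ over $Y$ subject to the walls in $S_l$. By (14), a floor generated at this iteration has

$$s^2/8\le s'\le3s^2/2\le s/2.\tag{15}$$

This proves the claim. We call $T(v)$ the *target* of $\varphi_{s,v}$, and write $p(l)$ for the target of the leading floor.

b) Suppose, to obtain a contradiction, that $|S_i|\le M$ infinitely often, where $M\ge1$. Measure distance on $\Sigma$ by arc length transported through the conjugacy of Lemma 3. Then $T$ is an isometry, and there is a $\gamma>0$ such that, for every $p$, the points $p,Tp,\ldots,T^Mp$ are at least $\gamma$ apart. Choose $\delta>0$ with

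$$2M(M+1)^2\delta<\gamma.\tag{16}$$

Since $|t_l|\le\psi(x_l)\to0$, a leading floor exists for all large $l$, and its parameter $s$ tends to zero. The derivations of (5) and of facts (i) and (ii) in Theorem 1 apply here, for any small $\varepsilon$ once $l$ is large. In particular, $\|y_l-p(l)\|\to0$.

By strict convexity, each $p\in\Sigma$ is the only maximizer of $g(p,\cdot)$ on $\Sigma$. By compactness, the maximizers in (14) are therefore within $\delta$ of $p(l)$ for large $l$. We can thus fix $i$ with $|S_i|\le M$ such that, for all $l\ge i$:

(i) a wall generated at $l$ has its normal at distance less than $\delta$ from $p(l)$;

(ii) $S_l$ contains a wall with normal at distance less than $\delta$ from $p(l)$;

(iii) a floor generated at $l$ has its target at distance less than $\delta$ from $Tp(l)$.

c) Give an iteration $l\ge i$ *depth* $0$ if its leading floor belongs to $S_i$. Otherwise, choose as its parent an iteration in $[i,l)$ which generated that floor, and give $l$ the depth of its parent plus one. Since the leading parameters tend to zero, the first inequality in (15) shows that the depths are unbounded. Let $l^*$ be the first iteration of depth $M$. All iterations in $[i,l^*]$ have depth at most $M$.

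Let $U$ be the union of the open arcs of radius $(M+1)\delta$ about the points $T^kp$, where $0\le k\le M$ and $p$ is the target of a floor in $S_i$. By (16), the total length of $U$ is less than $\gamma$. By (iii), an iteration of depth $k$ has its target within $k\delta$ of $T^kp$, where $p$ is the target of its ancestor of depth $0$. So, for $l\in[i,l^*]$, the open arc of radius $\delta$ about $p(l)$ lies in one component of $U$.

Consider a component which contains such a target, and the first $l\in[i,l^*]$ for which it contains $p(l)$. By (ii), it contains the normal of a wall in $S_l$. By (i), that wall was not generated in $[i,l)$, so it belongs to $S_i$.

Finally, the targets of $l^*$ and of its $M$ ancestors lie in the components containing $p,Tp,\ldots,T^Mp$, for a single $p$. These components are distinct, since each has length less than $\gamma$. Hence $S_i$ contains $M+1$ walls, which is a contradiction. □

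## Conclusion

Among algorithms which only generate most violated constraints and drop old ones, the convergence property obtained in [6] cannot be combined with bounded storage. Under Slater's condition, a threshold rule already gives the best exponent for the lower limit of the storage. Theorem 2 does not bound the peak storage between drops, and we have not decided whether Theorem 3 has an analogue in three variables, or whether Theorem 5 holds when constraints may be held in reserve. An algorithm for general linear problems which is to work with a fixed store must either report a selected subsequence of its iterates or leave the model, for example by regularizing the cost, aggregating constraints, or acquiring constraints in some other way.
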